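# Clifford measurements attain the optimal exponent of entanglement-induced inference advantage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entanglement lets quantum sequence models solve tasks on which classical models with little memory have exponentially small score. We show that the best possible exponent can be reached with a perfect quantum score and only Clifford gates. For every $\varepsilon>0$ and all large $N$, we construct a translation task, with correlated input halves, that Clifford measurements on $N$ Bell pairs solve with certainty. An autoregressive classical model scores at most $2^{-(1-\varepsilon)N}$ unless it carries $\Omega(\varepsilon^3N^2)$ bits from the first half to the second. The order $N^2$ is optimal for Clifford models. The exponent is optimal even with many-body entanglement: for local measurements on any state of $2N$ qubits, a classical model without communication achieves $2^{-N}$ times the quantum score. A constant-depth version keeps the exponent $1-\varepsilon$ against autoregressive models with any fixed number of bits per Bell pair, and tolerates sufficiently weak constant gate noise. For dephased pairs of fidelity $F>1/2$ and perfect gates, the optimal exponent is $1-h(F)$, where $h$ is the binary entropy.

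## I. Introduction

Non-locality and contextuality are among the few sources of quantum advantage that need no complexity assumption [1, 2]. Zhao and Deng [3] used non-locality to separate quantum and classical sequence models. Their quantum model has a constant number of parameters and solves a repeated magic square game with certainty. Classical models with sublinear communication capacity have exponentially small score. They asked how efficiently entanglement can be traded for advantage, how this relates to non-stabilizerness, and whether many-body games do better.

Their task leaves much room. If the quantum model uses $N$ Bell pairs, a classical model without memory already scores at least $(15/16)^{N/2}\approx2^{-0.047N}$. With $N$ bits of memory it scores one.

Larger separations are known, but they give up other features. With $N$ Bell pairs, the ratio of quantum to classical score is $O(2^N)$ [4]. The Khot–Vishnoi game achieves $\Omega(2^N/N^2)$ [5]. Its strategy then scores only $\Theta(1/N^2)$, reads exponentially long inputs, and is not Clifford. Araújo, Hirsch and Quintino [6] asked what dimension is needed for a quantum score near one and a classical score near zero, and found their constructions far from their bounds. Stabilizer games beyond the magic square were studied by Lau [7] for two Bell pairs and by Bankston [8] for many. Bankston notes that his games give no larger violation than parallel repetition. As for memory, exact simulation of stabilizer circuits needs $\Omega(N^2)$ bits [9], and simulation of general measurements needs exponentially many [10]. These memory bounds do not force the classical score down to that of guessing.

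In this work, we give one family of Clifford tasks that has perfect quantum score, the optimal score exponent, and the optimal order of memory. Unless an autoregressive model stores a constant fraction of its input, its exponent is close to that of random guessing. We also prove that neither non-Clifford gates nor many-body entanglement can improve the exponent per qubit. Unlike in Ref. [3], the two halves of the input are correlated, although each is uniformly random.

The task places the coset structure of the Khot–Vishnoi game on the quadratic forms of the hidden linear function problem [1]. Our proof rests on a hypercontractive inequality of Ellis, Kindler and Lifshitz [11], which strengthens the Grassmann expansion theorem of Khot, Minzer and Safra [12]. Minzer and Zheng [13] used related tools to obtain near-optimal soundness for classical proof systems.

## II. Results

### A. Framework and models

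We use the framework of Ref. [3]. A task consists of a distribution on inputs $x$ and a rule $R(x,y)\in\{0,1\}$. The score of a model $\mathcal M$ is $S(\mathcal M)=\Pr[R(x,\mathcal M(x))=1]$.

Classical models have unlimited computing power and shared randomness. A model has *communication capacity* $c$ if each half of the output depends only on its own half of the input, the randomness, and a $c$-bit message. The message may depend on the whole input, which covers encoder-decoder models. The model is *autoregressive* if the message depends only on the first half and the randomness. For a recurrent network, the message is the state at the midpoint.

Our task has a block size $k$, a number of blocks $n$, and a parameter $m$. We write $N=kn$. For a symmetric binary $k\times k$ matrix $A$ and $y,u\in\{0,1\}^k$, define

$$q_{A,y}(u)=\sum_iA_{ii}u_i+2\sum_{i<l}A_{il}u_iu_l+2\,y\cdot u \pmod 4 .$$

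In one sub-task, the first half contains a uniformly random symmetric matrix $A$. The second half contains

$$B=A+\sum_{i=1}^m a_ia_i^{T}\pmod 2,$$

where $a_1,\dots,a_m\in\mathbb F_2^k$ are independent and uniform. The two halves output $y,y'\in\{0,1\}^k$. These are valid if

$$q_{A,y}(u)=q_{B,y'}(u)\quad\text{for all }u\in\ker(A+B).\tag{1}$$

The *quadratic form translation task* consists of $n$ independent sub-tasks, all of which must be solved.

The quantum model $\mathcal M_Q$ uses $k$ Bell pairs per sub-task. The first half applies the inverse phase gate to qubit $i$ if $A_{ii}=1$, and CZ to qubits $i<l$ if $A_{il}=1$. It then applies Hadamard gates and measures. The second half does the same with $B$ and the phase gate. The depth is at most $k+2$. With weight sharing, the number of parameters is independent of $k$ and $n$.

### B. Quantum advantage in inference

**Theorem 1 (Advantage without noise).** *There is an absolute constant $C$ with the following property. For every $0<\varepsilon<1$ and $k\ge C/\varepsilon^2$ there is an $m\le\varepsilon k$ such that, for every $n$, the Clifford model $\mathcal M_Q$ scores one on the quadratic form translation task using $N=kn$ Bell pairs, while:*

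*(i) every classical model of communication capacity $c$ has*

$$S(\mathcal M_C)\le2^{\,c-(1-\varepsilon)N};$$

*(ii) every autoregressive model of capacity $c$ has*

$$S(\mathcal M_C)\le2^{\,Cc/(\varepsilon^2k)-(1-\varepsilon)N}.$$

There are three useful regimes.

- **Constant $k$.** The quantum model has constant depth and the input has length $O(N)$. An autoregressive model with $c\le\varepsilon^3kN/C$ scores at most $2^{-(1-2\varepsilon)N}$. By choosing $k$, we can allow it any fixed number of bits per Bell pair.
- **One block.** Here $k=N$, and the same bound holds up to $c=\varepsilon^3N^2/C$. No Clifford model on $N$ Bell pairs can force a larger order. The first half's measurement leaves the other $N$ qubits in a stabilizer state, which $O(N^2)$ bits describe [14].
- **One block without communication.** For $N>C$, taking $\varepsilon=\sqrt{C/N}$ gives a pseudo-telepathy game with classical value at most $2^{-N+\sqrt{CN}}$.

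The next theorem shows that (i) is optimal up to $\varepsilon$. It allows any number of sites, and the classical message is then given to all of them.

**Theorem 2 (Limit on the advantage).** *Let a quantum model start from any state of $2N$ qubits, divided among any number of sites. Suppose each site produces its output by a measurement that depends only on its own input. For every task and every integer $c\ge0$, there is a classical model on the same sites, of capacity $c$, with*

$$S(\mathcal M_C)\ge\tfrac12\min\{1,2^{c-N}\}\,S(\mathcal M_Q).$$

*For $c=0$ the factor $\frac12$ can be omitted.*

For two equal sites and $c=0$ this is known [4]. For $s$ sites of dimension $d$, the proof bounds the ratio of scores by $d^{s/2}$. The known bound for arbitrary Bell functionals, which may have negative coefficients, is $(2d-1)^{s-1}$ [15].

We next consider noise. Let each Bell pair suffer an independent Pauli error with distribution $\pi$. Assume that the identity is the most likely error, and call its probability $F$. Let $H(\pi)$ be the Shannon entropy in bits.

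**Theorem 3 (Advantage with noise).** *Fix $\pi$, and fix $\varepsilon$ and $k$ as in Theorem 1. Implied constants may depend on these.*

*(a) With noisy pairs and perfect gates, a relaxed task has $S(\mathcal M_Q)\ge1-2^{-\Omega(N)}$. Both bounds of Theorem 1 hold for it with an extra factor $2^{(H(\pi)+\varepsilon)N}$.*

*(b) Let $F\ge1/2$. If local measurements on $N$ noisy pairs score at least $1/2$ on some task, then a classical model of capacity zero scores at least $2^{-(1-h(F))N-O(\sqrt N)}$.*

*(c) Let $F>1/2$ and let the gates be perfect. For a suitable constant block size, a relaxed task has $S(\mathcal M_Q)\ge1-2^{-\Omega(N)}$ and $S(\mathcal M_C)\le2^{c-\Omega(N)}$.*

*(d) Suppose instead that every gate, including those preparing the pairs, is followed by depolarizing noise of strength at most some $\gamma(\varepsilon,k)>0$. Then (a) holds with the extra factor $2^{\varepsilon N}$.*

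For dephasing, $H(\pi)=h(F)$, so (a) and (b) determine the optimal exponent. The threshold in (c) is exact, because the pairs are separable when $F\le1/2$ [16]. Many-copy non-locality for $F>1/2$ was known through the Khot–Vishnoi game [17]. Part (c) shows that Clifford measurements suffice.

## III. Discussion

Each Bell pair can reduce the classical score by a factor approaching two, and no use of two qubits does better. Clifford circuits of constant depth approach this limit without ever making an error. Non-stabilizerness can increase the memory that a classical model needs [10], but it cannot increase the score exponent.

The results have limits. The input halves are correlated. The constant $C$ is inherited from Ref. [11] and is not optimized, so we make no claim about small devices. The quadratic memory bound is proved only for information flowing forward. It does not constrain a Transformer that retains its whole context. We prove nothing about training.

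Two questions remain. Can the term $\sqrt{CN}$ be reduced to $O(\log N)$ for Clifford measurements? Does Theorem 1(ii) extend to interactive communication between the halves?

## IV. Methods

### A. Inference advantage

The forms $q_{A,y}$ make up an abelian group. A classical strategy selects one of the $2^k$ forms belonging to each matrix. Its score is bounded through the probability that a random walk of $m$ steps leads from one selected form to another. We show that $O(\sqrt{kp})$ steps spread any selection almost evenly in $L^p$. A message of $c$ bits then gains only a factor $2^{c/p}$.

To prove this, we lift the walk to a space of tall binary matrices. There, the only obstacles to spreading are sets that become dense when a few rows and columns are fixed [11]. A selection of one form per matrix never has this property. We repeat a one-step estimate in the manner of Nash [18], and then double the norm exponent repeatedly. Higher-norm inequalities on matrices, and their transfer to other groups, appear in Ref. [19].

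Finally, we turn the estimate into an inequality that tensorizes. This follows the approach of Dinur and Steurer to parallel repetition [20], and uses random translates as in Stein's maximal principle [21].

### B. Limit on the advantage

The operator whose expectation is the quantum score is separable. After normalization it is therefore a state that classical sites can simulate. Using it as the initial state gives Theorem 2.

---

# Supplementary Materials

All norms and inner products of functions use the uniform probability measure.

## S1. Preliminaries

### A. Quadratic forms

Let $Q$ be the additive group of functions $\{0,1\}^k\to\mathbb Z_4$ of the form $\sum_ic_iu_i+2\sum_{i<l}c_{il}u_iu_l$. Each element equals $q_{A,y}$ for a unique pair $(A,y)$. The map $q_{A,y}\mapsto A$ is a homomorphism onto the group of symmetric binary matrices, which has at most $2^{k^2}$ elements.

For $a\in\mathbb F_2^k$, let $z_a(u)\in\{0,1\}$ be the parity of $a\cdot u$. Since $z_a(u)\equiv(\sum_ia_iu_i)^2\pmod 4$, we have $z_a=q_{aa^T,0}$. Also

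$$z_{a+b}=z_a+z_b-2z_az_b,\qquad 2z_{a+b}=2z_a+2z_b.\tag{2}$$

The kernel of the homomorphism is $\Lambda=\{2z_s:s\in\mathbb F_2^k\}$. We call its cosets *fibers*. For a function $f$ on $Q$, let $\bar f$ be its average over each fiber.

Define the commuting operators

$$T_\pm f(q)=\mathbb E_a\,f(q\pm z_a),\qquad T=\tfrac12(T_++T_-).$$

They preserve nonnegativity and do not increase any $L^p$ norm. The operator $T$ is self-adjoint. Moreover,

$$T_+^4=T_-^4.\tag{3}$$

To see this, let $\sigma=a_1+a_2+a_3+a_4$. The map $(a_i)\mapsto(a_i+\sigma)$ is an involution. At a point $u$, let $w$ be the integer $\sum_iz_{a_i}(u)$. Then $\sum_iz_{a_i+\sigma}(u)$ equals $w$ if $w$ is even and $4-w$ if $w$ is odd. Both are $-w$ modulo 4, which proves (3).

### B. Functions on matrices

Let $\mathcal L(V,W)$ be the space of linear maps between finite-dimensional $\mathbb F_2$-spaces. A *$t$-restriction* is a coset of

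$$\{M:\ M|_{V_1}=0,\ \operatorname{im}M\subseteq W_1\},\qquad \dim V_1+\operatorname{codim}W_1\le t.$$

We identify it with $\mathcal L(V/V_1,W_1)$. Translates of $t$-restrictions are $t$-restrictions. A $t'$-restriction of a $t$-restriction is a $(t+t')$-restriction.

The characters are $M\mapsto(-1)^{\operatorname{Tr}XM}$ for $X\in\mathcal L(W,V)$. Let $f^{\le\ell}$ be the projection of $f$ onto those with $\operatorname{rank}X\le\ell$. We use the following result.

**Fact (Ellis, Kindler and Lifshitz [11, Theorem 1.5]).** *There is an absolute constant $C_0>0$ such that, if $|f|^2$ has mean at most $\delta$ on every $\ell$-restriction, then*

$$\|f^{\le\ell}\|_4^4\le2^{C_0\ell^2}\,\delta\,\|f^{\le\ell}\|_2^2 .$$

Define $\mathcal Nf(M)=\mathbb E\,f(M+b\otimes a)$, where $a\in V^*$ and $b\in W$ are uniform. Its eigenvalue on the character $X$ is $\Pr_b[Xb=0]=2^{-\operatorname{rank}X}$.

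## S2. Quantum advantage in inference

### A. Smoothing on matrices

**Lemma 1.** *Let $C_1=9(C_0+12)$ and let $r\ge1$ be an integer. Suppose a set $\Omega$ has density at most $2^{-C_1r^2}$ in every $3r$-restriction. Then $\|\mathcal Nf\|_2\le2^{-r}\|f\|_2$ for every $f\ge0$ supported on $\Omega$.*

*Proof.* Put $\ell=3r$. Let $e$ be the indicator of a subset of $\Omega$ of measure $\mu$, and let $x=\|e^{\le\ell}\|_2^2$. Hölder's inequality and the Fact give

$$x=\langle e,e^{\le\ell}\rangle\le\mu^{3/4}\big(2^{-12\ell^2}x\big)^{1/4}.$$

Hence $x\le2^{-4\ell^2}\mu$, and $\|\mathcal Ne\|_2^2\le x+4^{-\ell-1}\mu\le4^{-\ell}\mu$.

For $s>0$, let $e_s$ be the indicator of $\{f>s\}$ and let $\mu_s$ be its mean. For $s<t$ we have $e_t\le e_s\le1$, so

$$\langle\mathcal Ne_s,\mathcal Ne_t\rangle\le\min\{4^{-\ell}\mu_s,\ \mu_t\}.$$

Use the first bound when $t\le2^\ell s$ and the second otherwise. Since $f=\int_0^\infty e_s\,ds$,

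$$\|\mathcal Nf\|_2^2\le2\int_0^\infty2^{\ell}s\cdot4^{-\ell}\mu_s\,ds+2\int_0^\infty2^{-\ell}t\,\mu_t\,dt=2^{1-\ell}\|f\|_2^2 .$$

Finally, $2^{1-3r}\le4^{-r}$. ∎

**Lemma 2.** *There is an absolute constant $C_2\ge3$ with the following property. Let $L\ge1$ and let $t\ge C_2\sqrt L$ be an integer. If $0\le g\le2^L$ and $g$ has mean at most one on every $t$-restriction, then $\|\mathcal N^tg\|_2\le C_2$.*

*Proof.* Each $g_i=\mathcal N^ig$ is an average of translates of $g$, so it satisfies the same hypotheses. The norms $\|g_i\|_2$ do not increase.

Suppose $\|g_i\|_2=2^\lambda$ with $\lambda\ge8C_1$. Put $r=\lfloor\sqrt{\lambda/(2C_1)}\rfloor$. Then $2\le r\le\lambda/2$. Also $3r\le t$, because $\lambda\le L$. By Markov's inequality, Lemma 1 applies to $\Omega=\{g_i>2^{C_1r^2}\}$. Splitting $g_i$ into its parts off and on $\Omega$ gives

$$\|g_{i+1}\|_2\le2^{\lambda/2}+2^{\lambda-r}\le2^{\lambda-r+1}\le2^{\lambda-r/2}.$$

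Since $r/2\ge\sqrt{\lambda/(32C_1)}$, such a step lowers $\sqrt\lambda$ by at least $(128C_1)^{-1/2}$. So after $\lceil\sqrt{128C_1L}\rceil$ steps the norm is below $2^{8C_1}$. Any sufficiently large $C_2$ works. ∎

To reach higher norms, we apply Lemma 2 inside restrictions.

**Lemma 3.** *Let $Z$ be a $t$-restriction, and let $\mathcal N_Z$ be the operator $\mathcal N$ of the space $\mathcal L(V/V_1,W_1)$ identified with $Z$. Then $(\mathcal N^{j+t}g)|_Z$ is an average of functions $\mathcal N_Z^j(g'|_Z)$, where each $g'$ is a translate of $g$.*

*Proof.* The shift made by $\mathcal N^{j+t}$ is $\Psi\Phi$, where $\Phi:V\to\mathbb F_2^{j+t}$ and $\Psi:\mathbb F_2^{j+t}\to W$ are independent uniform linear maps. Condition on $\Phi|_{V_1}$ and on $\Psi$ modulo $W_1$. This fixes the subspaces $\Phi(V_1)$ and $\Psi^{-1}(W_1)$, and

$$\dim\Psi^{-1}(W_1)-\dim\Phi(V_1)\ge j.$$

We can therefore choose a decomposition $\mathbb F_2^{j+t}=U\oplus U'$ with $\dim U=j$, $U\subseteq\Psi^{-1}(W_1)$ and $U'\supseteq\Phi(V_1)$. Split the shift accordingly:

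$$\Psi\Phi=\Psi|_U\,\Phi_U+\Psi|_{U'}\,\Phi_{U'}.$$

The four maps on the right are conditionally independent. The map $\Phi_U$ is uniform among those vanishing on $V_1$, and $\Psi|_U$ is uniform among those into $W_1$. So the first term is the shift made by $\mathcal N_Z^j$, and the second is an independent translation. ∎

**Lemma 4.** *For every power of two $p$ there is an integer $t_p=O(\sqrt{kp})$, independent of $V$ and $W$, with the following property. If $0\le g\le2^k$ and $g$ has mean at most one on every $t_p$-restriction, then*

$$\|\mathcal N^{2t_p}g\|_p\le K_p:=C_2^{\,2-2/p}.$$

*Proof.* For $p=1$, take $t_1=0$. Assume the statement for $p$. Put $t=\lceil C_2\sqrt{kp}\rceil$ and $t_{2p}=t_p+t$. Let $g$ satisfy the hypothesis for $2p$, and let $f=\mathcal N^{2t_p+t}g$.

On any $t$-restriction, every translate of $g$ satisfies the hypothesis for $p$. By Lemma 3 and the triangle inequality, $(f/K_p)^p$ has mean at most one on every $t$-restriction. It is also at most $2^{kp}$. Jensen's inequality and Lemma 2 give

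$$\|\mathcal N^{2t_{2p}}g\|_{2p}^p=\|(\mathcal N^tf)^p\|_2\le\|\mathcal N^t(f^p)\|_2\le C_2K_p^p=K_{2p}^p .$$

Summing the geometric increments gives $t_p=O(\sqrt{kp})$. ∎

### B. Smoothing on quadratic forms

**Proposition 1.** *Let $p\ge2$ be a power of two. There are an integer $m_0=O(\sqrt{kp})$ and a number $K_0=2^{O(\sqrt{kp})}$ such that $\|T^{m_0}g\|_p\le K_0$ for every $g\ge0$ on $Q$ with $\bar g\le1$.*

*Proof.* Put $t=t_p$ and $j=2t$. For a binary $\nu\times k$ matrix $M$ with rows $M_i$, let $q_M=\sum_iz_{M_i}$. The number $\nu$ will be large in terms of $k$ and $p$. For $q_0\in Q$, define $\tilde g(M)=g(q_0+q_M)$. Since $\bar g\le1$, we have $\tilde g\le2^k$.

*Step 1: means on restrictions.* A $t$-restriction $Z$ confines each row to a coset of $V_1^\perp$, and imposes at most $tk$ further linear equations. Let $\Lambda_1=\{2z_s:s\in V_1^\perp\}$. Its index in $\Lambda$ is at most $2^t$.

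Let $\chi$ be a character of $Q$ that is nontrivial on $\Lambda_1$. For any $w\in\mathbb F_2^k$, consider the function $a\mapsto\chi(z_a)(-1)^{w\cdot a}$ on a coset of $V_1^\perp$. Its values are fourth roots of unity. It is not constant, because its square $\chi(2z_a)$ is not constant by (2). Its mean therefore has modulus at most some $\theta<1$ depending only on $k$.

Choose the rows independently and uniformly from their cosets. The further equations hold with probability at least $2^{-tk}$. Their indicator is an average of functions $\pm\prod_i(-1)^{w_i\cdot M_i}$. Hence

$$|\mathbb E_{M\in Z}\,\chi(q_M)|\le2^{tk}\theta^\nu .$$

Now expand $g$ in characters. Those trivial on $\Lambda_1$ sum to the average of $g$ over cosets of $\Lambda_1$, which is at most $2^t\bar g\le2^t$. Every Fourier coefficient of $g$ has modulus at most one. So for large $\nu$, uniformly in $Z$ and $q_0$,

$$\mathbb E_Z\,\tilde g\le2^t+|Q|\,2^{tk}\theta^\nu\le2^{t+1}.$$

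Lemma 4, applied to $2^{-t-1}\tilde g$, yields

$$\|\mathcal N^j\tilde g\|_p\le C_2^2\,2^{t+1}.\tag{4}$$

*Step 2: comparing the walks.* By (2), adding $ba^T$ to $M$ changes $q_M$ by $z_a(|b|-2z_v)$. Here $|b|$ is the Hamming weight and $v=M^Tb$. If $|b|\equiv1\pmod4$, this change equals $z_{a+v}-z_v$.

Take $q_0$ and $M$ uniform, and make $j$ steps $b_ia_i^T$. Let $\mathcal B$ be the event that the $b_i$ are linearly independent and all have weight $1$ modulo $4$. Its probability tends to $4^{-j}$ as $\nu\to\infty$, so we may assume it is at least $5^{-j}$.

At step $i$, the vector $v$ is

$$v_i=M^Tb_i+\sum_{l<i}(b_l\cdot b_i)\,a_l.$$

Fix the $b_i$ in $\mathcal B$, and fix the $a_i$. Then the $v_i$ are independent and uniform. Thus, given $\mathcal B$, the $2j$ vectors $a_i+v_i$ and $v_i$ are independent and uniform. The starting form $q_0+q_M$ is uniform and independent of them. So, given $\mathcal B$, the form follows the walk $(T_+T_-)^j$ from a uniform start.

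Let $f\ge0$ on $Q$, let $\tilde f(M)=f(q_0+q_M)$, and let $p'=p/(p-1)$. By nonnegativity, (4), and the inequalities of Hölder and Jensen,

$$\langle f,(T_+T_-)^jg\rangle\le5^j\,\mathbb E_{q_0}\langle\tilde f,\mathcal N^j\tilde g\rangle\le5^jC_2^2\,2^{t+1}\|f\|_{p'} .$$

By duality, $\|(T_+T_-)^jg\|_p\le K_0:=5^jC_2^2\,2^{t+1}$.

*Step 3: balancing the signs.* Put $m_0=2j+4$. The operator $T^{m_0}$ is an average of operators $T_+^iT_-^{m_0-i}$. By (3), we may move $i$ in steps of four until $j\le i\le j+4$. Each term is then $(T_+T_-)^j$ followed by a contraction. ∎

**Proposition 2.** *Let $p$ and $m_0$ be as above, and put $P=T^{m_0}$. There is a number $K=2^{O(\sqrt{kp})}$ such that, for all $1\le\alpha\le p$, all $n$, and all $f\ge0$ on $Q^n$,*

$$\|P^{\otimes n}f\|_\alpha\le K^n\,\|\bar f\|_\alpha .$$

*Here $\bar f$ is the average over cosets of $\Lambda^n$.*

*Proof.* First let $n=1$ and $\bar f\le1_X$, where $X$ is a set of symmetric matrices of density $\beta>0$. Take $s=\lceil1/\beta\rceil$ independent uniform translates $f_1,\dots,f_s$ of $f$. Put $\kappa=k^2+11$. A given matrix lies in at least $\kappa$ of the translated sets with probability at most

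$$(s\beta)^\kappa/\kappa!\le(2e/\kappa)^\kappa<2^{-k^2}.$$

By a union bound, some choice has $\sum_i\bar f_i\le\kappa$ everywhere. Translation invariance, nonnegativity and Proposition 1 give

$$s\,\|Pf\|_\alpha^\alpha=\sum_i\|Pf_i\|_\alpha^\alpha\le\Big\|P\sum_if_i\Big\|_\alpha^\alpha\le(\kappa K_0)^\alpha .$$

So $\|Pf\|_\alpha\le\kappa K_0\,\beta^{1/\alpha}$.

Next let $f\ge0$ be arbitrary with $\|\bar f\|_\alpha=1$, so that $\bar f\le2^{k^2}$. The part of $f$ where $\bar f\le1$ contributes at most $K_0$ to $\|Pf\|_\alpha$. For $1\le i\le k^2$, the set where $2^{i-1}<\bar f\le2^i$ has density at most $2^{-(i-1)\alpha}$. Its part contributes at most $2\kappa K_0$. This proves the case $n=1$ with $K=(2k^2+1)\kappa K_0$.

For general $n$, apply this case to one coordinate with the others fixed, and average the $\alpha$-th powers. This replaces one factor $P$ by fiber averaging, at cost $K$. Operators on different coordinates commute and preserve nonnegativity, so we can replace all $n$ factors in turn. ∎

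### C. Proof of Theorem 1

*The quantum score.* The circuit outputs $(y,y')$ with amplitude $2^{-3k/2}\sum_u\mathrm i^{\,q(u)}$, where $q=q_{B,y'}-q_{A,y}$. We have $q(u+w)=q(u)+q(w)+2u^T(A+B)w$. Hence

$$\Big|\sum_u\mathrm i^{\,q(u)}\Big|^2=2^k\sum_{w\in\ker(A+B)}\mathrm i^{\,q(w)} .$$

On the kernel, $\mathrm i^{\,q}$ is a character. So the amplitude vanishes unless (1) holds, and $S(\mathcal M_Q)=1$.

*Valid outputs.* The form $q$ has matrix $\sum_ia_ia_i^T$, so $q=\sum_iz_{a_i}+2z_s$ for some $s$. Every $u$ orthogonal to all the $a_i$ lies in $\ker(A+B)$. If (1) holds, then $s\cdot u=0$ for all such $u$. Thus $s$ is the sum of a subset of the $a_i$. By (2),

$$q_{B,y'}=q_{A,y}+\sum_{i=1}^m\pm z_{a_i}\quad\text{for some choice of signs.}\tag{5}$$

Uniformly random signs satisfy (5) in all $n$ blocks with probability at least $2^{-mn}$.

*The classical score.* Fix a power of two $p\ge2$ and set $m=2m_0$. Take an autoregressive model and fix its randomness to the best value. For each message $w$, define two functions on $Q^n$:

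- $f_w$ is $2^N$ times the indicator of the tuples of forms that the first half selects on inputs producing $w$.
- $g_w$ is $2^N$ times the indicator of the tuples that the second half selects on receiving $w$, one for each tuple of matrices.

Then $\bar f_w$ is the indicator that the message is $w$, and $\bar g_w=1$. With random signs, (5) holds in all blocks with probability

$$2^{-N}\sum_w\langle f_w,(T^m)^{\otimes n}g_w\rangle.$$

Since $T^m=P^2$, Hölder's inequality and Proposition 2 give

$$
\begin{aligned}
S(\mathcal M_C)&\le2^{mn-N}\sum_w\|P^{\otimes n}f_w\|_{p'}\,\|P^{\otimes n}g_w\|_p\\
&\le2^{mn-N}K^{2n}\sum_w\Pr[w]^{1-1/p}\\
&\le2^{c/p-N}\,(2^mK^2)^n .
\end{aligned}
$$

The last step uses concavity and the fact that there are at most $2^c$ messages.

There is an absolute constant $C_3$ with $2^mK^2\le2^{C_3\sqrt{kp}}$. Put $C=2C_3^2$. Let $p$ be the largest power of two with $C_3\sqrt{kp}\le\varepsilon k$. The assumption $k\ge C/\varepsilon^2$ gives $p\ge2$. Also $m\le\varepsilon k$ and $p>\varepsilon^2k/C$. This proves (ii).

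For (i), we guess the message as in Ref. [3]. A shared uniform $c$-bit string equals the true message with probability $2^{-c}$. This gives a model of capacity zero with score at least $2^{-c}S(\mathcal M_C)$. Apply (ii) to that model. ∎

## S3. Limit on the advantage

### Proof of Theorem 2

Let $M^{(i)}_{y_i|x_i}$ be the POVM elements at site $i$, and put

$$\tau=\mathbb E_x\sum_yR(x,y)\bigotimes_iM^{(i)}_{y_i|x_i}.$$

We may assume $\tau\ne0$. For the initial state $\rho$,

$$S(\mathcal M_Q)=\operatorname{Tr}\rho\tau\le\sqrt{\operatorname{Tr}\tau^2}.$$

The state $\tau/\operatorname{Tr}\tau$ is a mixture of product states. Classical sites can sample one of these with shared randomness, and each can then simulate its own measurement. The total dimension is $4^N$, so Cauchy–Schwarz gives $\operatorname{Tr}\tau\le2^N\sqrt{\operatorname{Tr}\tau^2}$. The classical score is therefore

$$\frac{\operatorname{Tr}\tau^2}{\operatorname{Tr}\tau}\ge2^{-N}\sqrt{\operatorname{Tr}\tau^2}\ge2^{-N}S(\mathcal M_Q).$$

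This proves the case $c=0$, for every input distribution.

Let $w(x)$ be the quantum success probability on input $x$. By the minimax theorem, a single mixture of deterministic local strategies succeeds on every $x$ with probability at least $2^{-N}w(x)$. Sample $2^c$ strategies from it independently. Let the message name one that succeeds, if there is one. The success probability on $x$ is at least

$$1-\exp\!\big(-2^{c-N}w(x)\big)\ge\tfrac12\min\{1,2^{c-N}\}\,w(x).$$

Averaging over $x$ completes the proof. ∎

## S4. Quantum advantage with noise

### A. Relaxing the task

All gates are Clifford. A fixed pattern of Pauli errors therefore flips a definite set of output bits. The flips in each half depend only on the pattern and on that half's input.

For a set $\mathcal E$ of patterns, let $R_{\mathcal E}$ accept an output if undoing the flips of some pattern in $\mathcal E$ makes it valid. The quantum model succeeds whenever its errors lie in $\mathcal E$. A classical model can undo a fixed pattern without additional communication. By a union bound, both bounds of Theorem 1 hold for $R_{\mathcal E}$ with an extra factor $|\mathcal E|$.

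### B. Proof of Theorem 3

(a) Let $\mathcal E$ contain the patterns of probability at least $2^{-(H(\pi)+\varepsilon)N}$. There are at most $2^{(H(\pi)+\varepsilon)N}$ of them. By Hoeffding's inequality, their total probability is $1-2^{-\Omega(N)}$.

(b) The case $F=1$ follows from Theorem 2. Otherwise, let $\pi'$ give the identity probability $1/2$, and rescale the other three probabilities to sum to $1/2$. Pairs with errors drawn from $\pi'$ are separable [16]. Their measurement statistics can thus be produced with capacity zero.

For a pattern with $\ell$ errors that is possible under $\pi$, the ratio of its probabilities under $\pi'$ and $\pi$ is

$$2^{-N}F^{-(N-\ell)}(1-F)^{-\ell}.$$

Under $\pi$, Chebyshev's inequality gives $|\ell-(1-F)N|\le\sqrt N$ with probability at least $3/4$. These patterns contribute at least $1/4$ to the quantum score. On them, the ratio is at least $2^{-(1-h(F))N-O(\sqrt N)}$. This proves the bound.

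(c) Choose $\varepsilon$ with $2^{-(1-\varepsilon)}<F$. Then choose $k\ge C/\varepsilon^2$ so large that $\phi=F^k/2$ satisfies $(e/\phi)\,2^{-(1-\varepsilon)k}\le1/2$. Accept if at least $\ell=\lceil\phi n\rceil$ sub-tasks are solved.

Each block is error-free with probability $2\phi$, independently. So the quantum score is $1-2^{-\Omega(n)}$. For a classical model, fix $\ell$ sub-tasks and treat the other inputs as shared randomness. Theorem 1(i) and a union bound give

$$S(\mathcal M_C)\le\binom n\ell2^{\,c-(1-\varepsilon)k\ell}\le2^c\Big(\frac e\phi\,2^{-(1-\varepsilon)k}\Big)^\ell\le2^{c-\ell}.$$

(d) The circuit has $G=\Theta(nk^2)$ possible error locations. Let $\mathcal E$ contain the patterns with at most $2\gamma G$ errors. By Hoeffding's inequality, the errors lie in $\mathcal E$ with probability $1-2^{-\Omega(N)}$. For $\gamma\le1/4$,

$$\log_2|\mathcal E|\le G\,\big(h(2\gamma)+2\gamma\log_23\big).$$

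This is at most $\varepsilon N$ once $\gamma$ is small in terms of $\varepsilon$ and $k$. ∎

## References

[1] S. Bravyi, D. Gosset and R. König, Quantum advantage with shallow circuits, Science 362, 308 (2018).

[2] E. R. Anschuetz, H.-Y. Hu, J.-L. Huang and X. Gao, Interpretable quantum advantage in neural sequence learning, PRX Quantum 4, 020338 (2023).

[3] H. Zhao and D.-L. Deng, Entanglement-induced provable and robust quantum learning advantages, arXiv:2410.03094.

[4] M. Junge, C. Palazuelos, D. Pérez-García, I. Villanueva and M. M. Wolf, Unbounded violations of bipartite Bell inequalities via operator space theory, Commun. Math. Phys. 300, 715 (2010). See also C. Palazuelos, On the largest Bell violation attainable by a quantum state, arXiv:1206.3695.

[5] H. Buhrman, O. Regev, G. Scarpa and R. de Wolf, Near-optimal and explicit Bell inequality violations, arXiv:1012.5043. The game is due to S. Khot and N. Vishnoi, FOCS 2005.

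[6] M. Araújo, F. Hirsch and M. T. Quintino, Bell nonlocality with a single shot, arXiv:2005.13418.

[7] T. Lau, Beyond the magic square game: widening the gap for two Bell states, arXiv:2603.20748.

[8] L. Bankston, Hidden variables for Pauli measurements, arXiv:2212.09933.

[9] A. Karanjai, J. J. Wallman and S. D. Bartlett, Contextuality bounds the efficiency of classical simulation of quantum processes, arXiv:1802.07744.

[10] G. Brassard, R. Cleve and A. Tapp, The cost of exactly simulating quantum entanglement with classical communication, arXiv:quant-ph/9901035; A. Montanaro, Quantum states cannot be transmitted efficiently classically, arXiv:1612.06546.

[11] D. Ellis, G. Kindler and N. Lifshitz, An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games, STOC 2023, arXiv:2209.04243.

[12] S. Khot, D. Minzer and M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Ann. of Math. 198, 1 (2023).

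[13] D. Minzer and K. Z. Zheng, Near optimal alphabet-soundness tradeoff PCPs, STOC 2024.

[14] S. Aaronson and D. Gottesman, Improved simulation of stabilizer circuits, Phys. Rev. A 70, 052328 (2004).

[15] E. R. Loubenets, New concise upper bounds on quantum violation of general multipartite Bell inequalities, J. Math. Phys. 58, 052202 (2017).

[16] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, Mixed-state entanglement and quantum error correction, Phys. Rev. A 54, 3824 (1996).

[17] D. Cavalcanti, A. Acín, N. Brunner and T. Vértesi, All quantum states useful for teleportation are nonlocal resources, Phys. Rev. A 87, 042104 (2013).

[18] J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80, 931 (1958).

[19] S. Evra, G. Kindler and N. Lifshitz, Polynomial Bogolyubov for special linear groups via tensor rank, preprint (2024).

[20] I. Dinur and D. Steurer, Analytical approach to parallel repetition, STOC 2014.

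[21] E. M. Stein, On limits of sequences of operators, Ann. of Math. 74, 140 (1961).
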